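# The Storage Cost of Discovering Sparse Subgroups in Multisource Logistic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated online methods replace past data by summaries, in the hope of learning as much as an offline analysis would. We determine how large the summaries must be when the sources form unknown subgroups. We study $K$ logistic regression streams with $p$ independent random-sign covariates. Each source receives one observation in each of $n$ batches. Two latent subgroups have opposite coefficient vectors, with $s$ nonzero entries of size at least $\mu$ and norm at most one. Write $\rho=ns\mu^2$. Suppose that $s\le K$, $p\ge(Ks)^8$ and $n\ge(Ks)^{10}$, and that $\rho$ lies between $1$ and $s$ with logarithmic margins. Then the storage needed to recover the subgroups, or the relevant covariates, is $sp/\rho^2$ bits up to logarithmic factors. The lower bound allows unlimited computation and communication within each batch. Below it, heterogeneity cannot even be detected. In particular, matching the offline sample size takes about $sp$ bits, and a method with about $p$ bits needs about $\sqrt s$ times as many batches. The matching algorithm runs in polynomial time when $K$ exceeds $s^2/\rho^2$ by a logarithmic factor.

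## 1. Introduction

Federated learning lets many data sources fit related models without gathering their records in one place. When the sources differ, a common remedy is to assume that they fall into latent subgroups with shared coefficients. When the data also arrive as a stream, each batch is reduced to a summary and then discarded. Li et al. (2025) brought these two ideas together for sparse generalized linear models. Their estimator selects variables, identifies subgroups, and attains the rate of an oracle that knows both structures.

Saving storage is the reason for working online, yet it is not known how much storage this task requires. The estimator of Li et al. (2025) keeps a $p\times p$ matrix at every source. Their theory also assumes that the first batch already identifies the subgroups and the relevant variables. It therefore does not address streams in which the structure emerges only after many batches.

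Such streams pose a circular difficulty. If the subgroups were known, we could pool their members and keep one running sum per covariate. If the relevant covariates were known, each source could discard the others. With neither known, a procedure must decide what to forget before it knows what matters.

We resolve this question for two subgroups with opposite sparse coefficients, the configuration of Example 2 in Li et al. (2025). We use a logistic model with random-sign covariates, in the high-dimensional, long-stream regime stated in the abstract. The answer is
$$
\text{storage}\approx\frac{sp}{\rho^2},\qquad \rho=ns\mu^2,
$$
up to logarithmic factors. Here $\rho$ is the signal-to-noise ratio accumulated by one source. Offline, a logarithmic value of $\rho$ suffices. Within the same regime, and again up to logarithms, the formula has three consequences.

- Matching the offline sample size costs $sp$ bits. When $K=s$, this is the whole $K\times p$ table of source-specific statistics, although the answer occupies only $K+s\log p$ bits.
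- A procedure whose entire state is a bounded number of $p$-vectors and a few numbers per source, each of logarithmic precision, needs $\rho\gtrsim\sqrt s$. Adding sources does not help.
- Latent subgroups are the cause. With known subgroups, $p/\rho$ bits suffice for variable selection.

In summary, we give matching storage bounds for the joint discovery of subgroups and sparsity in this model. We also exhibit a family with many subgroups on which the cost grows linearly in their number.

## 2. Literature Review

### 2.1 Federated Learning and Multisource Data Analysis

Latent subgroups are usually estimated by alternating assignment and fitting (Ghosh et al. 2020) or by fusion penalties (Ma and Huang 2017, Chen et al. 2024). Jain et al. (2023) treat sources that hold too few observations to be fitted separately. Statistical limits for sparse clustering were obtained by Verzelen and Arias-Castro (2017) and Jin et al. (2017). These works do not bound the storage needed between batches. Our algorithm borrows two offline devices: the submatrix scan (Butucea and Ingster 2013) and coordinatewise second-moment screening (Johnstone and Lu 2009).

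### 2.2 Online Learning

Renewable estimation (Luo and Song 2020) summarizes past batches by a quadratic approximation. Gao et al. (2026) recently removed the restriction on the number of batches for the renewable lasso. Such results show that particular summaries suffice, without showing what is necessary.

Storage and communication lower bounds for sparse estimation go back to Shamir (2014), Steinhardt and Duchi (2015), Braverman et al. (2016), and Dagan and Shamir (2018). Garg et al. (2026) give a general framework for planted structures, including sparse principal components. The closest model to ours is that of Dudeja and Hsu (2024), who observe repeated noisy copies of a rank-one tensor.

These tradeoffs typically constrain the product of storage and sample size, and a bound of that form has order $p/\rho$ in our notation. Our bound involves the square of the sample size and is larger by the factor $s/\rho$. The proof has to keep both the labels and the support hidden, since revealing either one makes less storage sufficient.

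We use the level-one inequality for Boolean functions (see O'Donnell 2014) and the Gibbs variational principle. We add relevant covariates one at a time, in the spirit of the cavity method (Mézard et al. 1987). The new step is a bound on the effect of one more covariate that holds simultaneously for a whole family of posterior distributions of the labels.

## 3. Methodology

### 3.1 Data and Model

In each batch $t\in[n]$, source $k\in[K]$ observes one pair $(x,y)$, and all pairs are independent. The covariate $x$ is uniform on $\{\pm1\}^p$. The response $y\in\{\pm1\}$ follows the logistic model
$$
\Pr(y\mid x)=\frac{\exp(y\,x^\top\beta^{(k)})}{2\cosh(x^\top\beta^{(k)})},\qquad \beta^{(k)}=z_k\theta .
$$
The labels $z\in\{\pm1\}^K$ are unknown. The vector $\theta$ belongs to the class $\Theta(s,\mu)$ of vectors with $\|\theta\|_2\le1$ and exactly $s$ nonzero entries, each of absolute value at least $\mu$. Recovering the subgroups means recovering $z$ up to a global sign.

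Put $w=yx$. Then $w$ has density $1+\tanh(w^\top\beta^{(k)})$ with respect to the uniform law, and $y$ is a fair sign independent of $w$. Let $W_t\in\{\pm1\}^{K\times p}$ have the vectors $w$ of batch $t$ as its rows.

An **$M$-bit procedure** holds a state $S_t\in\{0,1\}^M$ after batch $t$. The state includes everything kept by the server and the sources. It is an arbitrary function of $S_{t-1}$, the whole current batch, $t$, and a random seed. The output is a function of $S_n$ and the seed. The values of $n$, $s$ and $\mu$ are known.

Our lower bounds allow more: both $S_t$ and the output may use all earlier states at no cost. We call $S=(S_1,\dots,S_n)$ the transcript.

### 3.2 Computational Algorithm

Let $\lambda=n\mu^2$, $L=\log(nKp)$ and $r=\lceil C_1L/\lambda\rceil$, and let $\mu_0=\tfrac34\mu/\cosh^2 3$. The constants $C_1,C_2,C_3$ below are large and absolute. Draw a uniform subset $\mathcal I\subseteq[p]$ of size $\min\{p,\lceil4rp/s\rceil\}$. The algorithm uses at most five consecutive periods of $\lfloor n/5\rfloor$ batches. All averages are stored as integer sums.

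- **Step I. Finding a direction.** In one period, form the average $\bar W$ of the entries $W_{t,kj}$ with $k\le r$ and $j\in\mathcal I$. Maximize $u^\top\bar Wv$ over $u\in\{\pm1\}^r$ and over $v\in\{0,\pm1\}^{\mathcal I}$ with $r$ nonzero entries. If the maximum is below $r^2\mu_0/2$, report $\theta=0$. Otherwise keep only the maximizing $\hat v$.

- **Step II. Labelling the sources.** In the next period, each source averages $\hat v^\top w$. Its label $\hat z_k$ is the sign of that average.

- **Step III. Selecting variables.** Cut the next period into slots of $\lceil C_2L/(K\mu^2)\rceil$ batches, and divide the covariates evenly among the slots. Select covariate $j$ if the average of $\hat z_kW_{t,kj}$, over all sources and over its slot, exceeds $\mu_0/2$ in absolute value. Stop selecting after $s$ covariates.

Step I is an exhaustive search. If $K\ge r'=\lceil C_3L/\lambda^2\rceil$, it can be replaced by the following step.

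- **Step I′.** Draw a uniform set $\mathcal I'$ of $\min\{p,\lceil2Lp/s\rceil\}$ covariates. In two periods, form averages $\bar W$ and $\bar W'$ on $[r']\times\mathcal I'$. Let $\hat\jmath$ maximize $T_j=\sum_k\bar W_{kj}\bar W'_{kj}$. If $T_{\hat\jmath}<r'\mu_0^2/2$, report $\theta=0$. Otherwise let $u$ be column $\hat\jmath$ of $\bar W$. In a third period, average $\sum_ku_kW_{t,kj}$ for each $j\in\mathcal I$. Let $\hat v$ hold the signs of the $r$ averages that are largest in absolute value, and zeros elsewhere.

## 4. Theoretical Properties

### 4.1 Notations and Definitions

We write $N=Ks\ge2$ and $\rho=s\lambda$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

Under the **uniform prior**, $z$ is uniform on $\{\pm1\}^K$. Independently, $\theta$ is uniform among the vectors with $s$ entries in $\{\pm\mu\}$ and all other entries zero. The **null model** has $\theta=0$.

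### 4.2 Storage Bounds

The lower bounds use two conditions.

**Condition 1.** $p\ge N^8$ and $n\ge N^{10}$.

**Condition 2.** $1/K\le\lambda\le c_*/\log^2N$, where $c_*$ is a sufficiently small absolute constant.

Condition 1 describes a high-dimensional stream with many weak batches. Condition 2 says that the signal in a relevant covariate is below the noise at one source, but at least at the noise level after pooling all sources. This is the situation that calls for federation. Condition 2 also forces $N$ to be large.

**Theorem 1.** *Assume Conditions 1 and 2, draw $(z,\theta)$ from the uniform prior, and put*
$$
\eta=C\left(\frac1N+\frac{M\rho^2\log N}{sp}\right).
$$
*Every $M$-bit procedure has the following properties.*

1. *The law of its transcript is within total variation distance $\eta$ of its law under the null model.*
2. *If it outputs at most $s$ covariates, the probability that any of them is relevant is at most $\eta$.*
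3. *If it outputs $\hat z\in\{\pm1\}^K$, then $\mathbb E|\hat z^\top z|/K\le\eta+(\log N)^{-1/2}$.*

Thus, when $M$ is well below $sp/(\rho^2\log N)$, detection, variable selection and subgroup identification all fail. The next result shows that all three succeed with only logarithmically more storage. It does not need Condition 1.

**Theorem 2.** *Suppose $s\le K$, $s\mu^2\le 1$ and $CL\le\rho\le s$. The algorithm of Section 3.2 stores at most*
$$
C\left(L^3\,\frac{sp}{\rho^2}+KL\right)
$$
*bits. For every $z$ and every $\theta\in\Theta(s,\mu)$, it recovers the subgroups and the support of $\theta$ exactly with probability at least $1-e^{-L}$. Under the null model it reports $\theta=0$ with the same probability. If $K\ge CLs^2/\rho^2$, the same holds with Step I′, and the running time is polynomial.*

Let $M^*$ be the least $M$ for which some $M$-bit procedure recovers the subgroups with probability at least $2/3$, for all $z$ and all $\theta\in\Theta(s,\mu)$.

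**Corollary 1.** *Assume Condition 1, $s\le K$, and $CL\le\rho\le c_*s/\log^2N$. Then*
$$
\frac{c}{\log N}\cdot\frac{sp}{\rho^2}\ \le\ M^*\ \le\ CL^3\cdot\frac{sp}{\rho^2}.
$$
*The same bounds hold for recovering the support.*

To compare with offline analysis, take $\theta$ in the support of the prior. The Kullback–Leibler divergence between the streams of one source under $\theta$ and under $-\theta$ is $2n\,\mathbb E[x^\top\theta\tanh(x^\top\theta)]\le2\rho$. Even an offline analyst who knows $\theta$ therefore needs $\rho\gtrsim1$. Theorem 2 shows that $\rho\asymp L$ is enough, and at that sample size Corollary 1 requires $sp$ bits up to logarithms.

If the labels are known, Step III alone selects the variables with $O(L^2p/\rho+KL)$ bits, as shown in Section S2. Ignorance of the subgroups thus multiplies the storage by at least $s/\rho$, up to logarithms.

Finally, consider $H$ known blocks of $K$ sources each. Independently for each block, with probability $1/2$ its coefficients are zero, and otherwise they are drawn from the uniform prior. There are at most $2H+1$ subgroups.

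**Theorem 3.** *Assume Conditions 1 and 2, and let a procedure use $M$ bits for all blocks together. Choose a block uniformly and condition on its coefficients being nonzero. Then conclusions 2 and 3 of Theorem 1 hold for that block, with $M$ replaced by $2M/H$.*

Running our algorithm on each block multiplies its storage by $H$. In the range of Corollary 1, the cost of learning a typical block is therefore $Hsp/\rho^2$, up to logarithms.

## 5. Discussion and Conclusions

In the model and regime studied here, a stream with latent subgroups cannot be summarized as cheaply as one with known subgroups. The required storage is proportional to $sp$ and falls with the square of the stream length. The lower bound applies to every model class that contains ours, whatever penalty or optimizer is used.

Several questions remain open. We have not optimized the exponents in Condition 1, and we do not know whether a long stream is needed at all. Our algorithm uses opposite coefficients and independent covariates, so general subgroup configurations and correlated designs may cost more. For $K$ below $Ls^2/\rho^2$, we attain the optimal storage only by exhaustive search.

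## Supplementary Material

### S1. Proof of Theorem 1

#### S1.1 Reduction to a linear experiment

Condition on the seed and on the responses, which are independent of the $W_t$ and of the parameters. For use in Theorem 3, we allow $S_t$ to be drawn from any finite-valued Markov kernel given $(W_t,S_1,\dots,S_{t-1})$.

Write $P_0$ and $\mathbb E_0$ for the null model, and define
$$
\mathcal F_t=\sigma(S_1,\dots,S_t),\qquad G_t=\mathbb E_0[W_t\mid\mathcal F_t],\qquad I=\frac1{2n}\sum_t\mathbb E_0\|G_t\|^2 .
$$
The entries of $G_t$ lie in $[-1,1]$, and $\mathbb E_0[G_t\mid\mathcal F_{t-1}]=0$. For every $\mathcal F_{t-1}$-measurable matrix $V$, Jensen's inequality gives
$$
\mathbb E_0\big[e^{\langle V,G_t\rangle}\mid\mathcal F_{t-1}\big]\le e^{\|V\|^2/2}.\tag{1}
$$
Suppose a value of $S_t$ has conditional probability $\pi$ and yields $G_t=G$. Taking $V=G$ in (1) gives $\pi e^{\|G\|^2}\le e^{\|G\|^2/2}$, so $\|G\|^2\le2\log(1/\pi)$. The entropy of $S_t$ is at most $M\log2$, and therefore
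$$
I\le M.\tag{2}
$$
We prove the theorem with $I$ in place of $M$. Put
$$
\delta=N^{-2},\qquad \gamma=N\mu,\qquad D=\frac1{2000\,\lambda\log N}.
$$
Conditions 1 and 2 give $\gamma\le N^{-4}$, $\lambda\le1/4$, and $5\log N\le D\le K/(2000\log N)$.

Under the prior, the density of a batch given $(z,\theta)$ is $\prod_k(1+\tanh h_k)$, where $h_k=z_k\theta^\top w_k$ and $\sum_k|h_k|\le\gamma$. It differs from the density $1+\sum_kh_k$ by at most $\gamma^3/3+e^\gamma-1-\gamma\le\gamma^2$. The chi-square divergence per batch is thus at most $2\gamma^4$. By Pinsker's inequality, using the linear density in all batches changes the law of the stream by at most $\sqrt n\gamma^2\le N^{-3}$ in total variation. We work with the linear density from now on.

A *signed column* is a pair $a=(j,\varepsilon)\in[p]\times\{\pm1\}$. We generate $\theta$ as $\mu\sum_{l\le s}\varepsilon_le_{j_l}$ from $s$ independent uniform signed columns. This changes the prior by at most $s^2/p$ in total variation. Both changes are absorbed by the term $C/N$ in $\eta$.

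Let $g_{t,j}\in\mathbb R^K$ be $\mu$ times column $j$ of $G_t$. For a sequence $\tau$ of at most $s$ signed columns, define
$$
g_{t,\tau}=\sum_l\varepsilon_lg_{t,j_l},\qquad U_\tau=\sum_tg_{t,\tau},\qquad J_\tau=\sum_tg_{t,\tau}g_{t,\tau}^\top,
$$
$$
R_\tau(z)=\prod_t(1+z^\top g_{t,\tau}),\qquad \ell_\tau(z)=z^\top U_\tau-\tfrac12z^\top J_\tau z .
$$
Because the batch density is linear, $R_\tau(z)$ is exactly the likelihood ratio of the transcript against $P_0$. This holds for every $z\in[-2,2]^K$. For such $z$ we have $|z^\top g_{t,\tau}|\le2\gamma$, so Taylor's formula gives
$$
|\log R_\tau(z)-\ell_\tau(z)|\le8n\gamma^3\le\delta.\tag{3}
$$
Let $R_\tau$ and $Q_\tau$ be the averages of $R_\tau(z)$ over $\{\pm1\}^K$ and $\{\pm2\}^K$, respectively. Then $P_\tau=R_\tau P_0$ is the law of the transcript given $\tau$.

Write $J_j=\sum_tg_{t,j}g_{t,j}^\top$. Call column $j$ *heavy* if $\|\sum_{t'\le t}g_{t',j}\|^2>D$ for some $t\le n$. Let $q$ be the fraction of heavy columns. The definition of $I$ and Doob's maximal inequality give
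$$
\frac1p\sum_j\mathbb E_0\operatorname{tr}J_j=\frac{2\lambda I}{p},\qquad \mathbb E_0\,q\le\frac{2\lambda I}{pD}.\tag{4}
$$

#### S1.2 Three lemmas

The first lemma says that a typical column barely interacts with those in $\tau$. Let $\chi_{\tau,j}$ be the sum of the absolute entries of $\sum_tg_{t,\tau}g_{t,j}^\top$, and let $\bar\chi_\tau$ be its average over $j$.

**Lemma 1.** *For each fixed $\tau$, $\mathbb E_{P_\tau}\bar\chi_\tau\le\delta$.*

*Proof.* Fix $z$ and an entry $(k,k')$. Put $X=(1+z^\top g_{t,\tau})(g_{t,\tau})_k$, so that $|X|\le2s\mu$. Under $R_\tau(z)P_0$, the conditional mean of $(g_{t,\tau})_k(g_{t,j})_{k'}$ given $\mathcal F_{t-1}$ is
$$
\mu\,\mathbb E_0[XW_{t,k'j}\mid\mathcal F_{t-1}].
$$
The variables $W_{t,k'j}$, $j\in[p]$, are conditionally orthonormal under $P_0$. By the Bessel and Cauchy–Schwarz inequalities, the absolute values of these means have average at most $2s\mu^2/\sqrt p$ over $j$.

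Each summand is bounded by $s\mu^2$, so the martingale part of the sum over $t$ has $L^2$ norm at most $\sqrt n\,s\mu^2$. Summing over the entries gives
$$
\mathbb E_{P_\tau}\bar\chi_\tau\le K^2s\lambda\,(2p^{-1/2}+n^{-1/2})\le\delta.\qquad\square
$$

For a law $\nu$ on $\{\pm1\}^K$, let $\mathrm{KL}(\nu)$ be its divergence from the uniform law. If $\nu$ has mean $m$, the variational principle applied to $z\mapsto m^\top z$ gives
$$
\|m\|^2\le2\,\mathrm{KL}(\nu).\tag{5}
$$
Let $\mathcal V$ be the family of laws on $\{\pm1\}^K$ with density $e^{\psi}$ against the uniform law, where
$$
\psi(z)=z^\top U-\tfrac12z^\top Jz-\text{const},\qquad \|U\|\le s\sqrt K,\quad J\succeq0,\quad\operatorname{tr}J\le K,
$$
and where
$$
\psi(m)\le D+\|m\|^2/4\quad\text{for all }m\in[-1,1]^K.\tag{6}
$$
For $\nu\in\mathcal V$ with mean $m$, concavity of $\psi$ together with (5) and (6) gives $\mathrm{KL}(\nu)\le\psi(m)\le D+\mathrm{KL}(\nu)/2$. Hence
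$$
\mathrm{KL}(\nu)\le2D.\tag{7}
$$
Let $\nu_\tau$ have density proportional to $e^{\ell_\tau}$. By (3), it is within a factor $e^{2\delta}$ of the posterior of $z$ given $(S,\tau)$. Call $\tau$ *good* if it contains no heavy column, $\operatorname{tr}J_\tau\le D/4$, and $Q_\tau\le R_\tau/\delta$.

**Lemma 2.** *If $\tau$ is good, then $\nu_\tau\in\mathcal V$. Moreover, $P_\tau(Q_\tau>R_\tau/\delta)\le\delta$ for each fixed $\tau$.*

*Proof.* The second claim follows from $\mathbb E_0[R_\tau\mathbf 1\{R_\tau<\delta Q_\tau\}]\le\delta\,\mathbb E_0Q_\tau=\delta$.

For the first claim, the bounds on $U_\tau$ and $J_\tau$ follow from $D\le K$. To check (6), fix $m\in[-1,1]^K$. Consider the product law on $\{\pm2\}^K$ with mean $m$. Its divergence from the uniform law is at most $\|m\|^2/4$. Under it, $\ell_\tau$ has mean at least $\ell_\tau(m)-2\operatorname{tr}J_\tau$. The variational principle and (3) yield
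$$
\log Q_\tau+\delta\ \ge\ \ell_\tau(m)-2\operatorname{tr}J_\tau-\|m\|^2/4 .
$$
The log-normalizer of $\nu_\tau$ is at least $\log R_\tau-\delta$. Therefore
$$
\psi(m)\le\log(1/\delta)+2\delta+2\operatorname{tr}J_\tau+\|m\|^2/4\le D+\|m\|^2/4.\qquad\square
$$

The next lemma is the main step. It holds for all $\nu\in\mathcal V$ at once, so we may apply it to a posterior that depends on the entire transcript.

**Lemma 3.** *There is a transcript event $\mathcal E$ with $P_0(\mathcal E)\ge1-\delta$ on which the following holds. For every $\nu\in\mathcal V$ there are numbers $b_a\in[0,3/2]$, equal to zero on heavy columns, such that*
$$
\mathbb E_{z\sim\nu}R_a(z)\ge e^{-\delta}b_a,\qquad\frac1{2p}\sum_ab_a\ge1-3\delta-2q .
$$

*Proof.* First fix $\nu\in\mathcal V$ and a sign $\varepsilon$. Put
$$
\Lambda_j(t)=\mathbb E_{z\sim\nu}\prod_{t'\le t}(1+\varepsilon z^\top g_{t',j}).
$$
Let $\nu_{j,t}$ be $\nu$ reweighted by this product, and let $m_{j,t}$ be its mean. Then
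$$
\Lambda_j(t+1)-\Lambda_j(t)=\varepsilon\Lambda_j(t)\,m_{j,t}^\top g_{t+1,j}.\tag{8}
$$
Stop $\Lambda_j$ as soon as it leaves $[1/2,3/2]$ or $\|\sum_{t'\le t}g_{t',j}\|^2>D$. Denote the stopped value at time $n$ by $\Lambda_j^*$. One step multiplies $\Lambda_j$ by at most $1+\gamma$, so $\Lambda_j^*\le2$.

Before stopping, write $m=m_{j,t}$. Using (5), concavity of $\psi$, the inequality $\log(1+x)\le x$, and then (6), we obtain
$$
\frac{\|m\|^2}2\le\mathrm{KL}(\nu_{j,t})\le\psi(m)+\|m\|\sqrt D+\log2\le2D+\frac{\|m\|^2}4+\|m\|\sqrt D .
$$
Thus $\|m\|^2\le30D$.

By (8), each stopped increment therefore has the form $\langle V,G_{t+1}\rangle$. Here $V$ is predictable and supported on column $j$, with $\|V\|^2\le68\mu^2D$. Matrices belonging to different columns are orthogonal. By (1), any signed sum of $h$ distinct variables $\Lambda_j^*-1$ is sub-Gaussian with variance proxy $hv$, where
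$$
v=68\lambda D=\frac{68}{2000\log N}.
$$

We use this twice. Summing over all columns gives
$$
P_0\Big(\frac1p\sum_j\Lambda_j^*<1-\delta\Big)\le e^{-\delta^2p}.
$$
Next let $h=\lceil\delta p\rceil$. If $h$ of the values $\Lambda_j^*$ lie outside $[1/2,3/2]$, then some signed sum of $h$ terms exceeds $h/2$. This has probability at most
$$
\binom ph2^he^{-h/(8v)}\le\Big(\frac{2e}\delta\,e^{-1/(8v)}\Big)^h\le e^{-h}\le e^{-\delta^2p}.
$$

Set $b_{(j,\varepsilon)}=\Lambda_j(n)$ if the stopping rule was never triggered, and $b_{(j,\varepsilon)}=0$ otherwise. Outside the two exceptional events, the rule is triggered for at most a fraction $\delta+q$ of the columns. The average of $b_{(j,\varepsilon)}$ over $j$ is then at least $1-\delta-2(\delta+q)$.

It remains to make this uniform in $\nu$. The family $\mathcal V$ has at most $K+K^2$ parameters, each bounded by a polynomial in $N$. It therefore contains a subset of size $\exp(CK^2\log N)$ that approximates every member to within $\delta$ in the sup norm of the log-density. Apply the preceding bounds to this subset and to both signs. Since $\delta^2p\ge N^4$, the total failure probability is at most $\delta$. For a general $\nu$, use the numbers $b_a$ of its approximating member. $\square$

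#### S1.3 Adding the relevant covariates one at a time

Write $\tau a$ for $\tau$ followed by $a=(j,\varepsilon)$. On $\{\pm1\}^K$ we have $\ell_{\tau a}\ge\ell_\tau+\ell_a-\chi_{\tau,j}$. Three applications of (3) give
$$
R_{\tau a}/R_\tau\ \ge\ e^{-\chi_{\tau,j}-3\delta}\,\mathbb E_{z\sim\nu_\tau}R_a(z).
$$
Define
$$
\tilde\kappa_\tau(a)=\min\{2,\ R_{\tau a}/R_\tau\}\,\mathbf 1\{j\text{ is not heavy}\}.
$$
Suppose that $\mathcal E$ holds and $\tau$ is good. Lemmas 2 and 3 give $\tilde\kappa_\tau(a)\ge b_a-2(\chi_{\tau,j}+4\delta)$. Let $\kappa_\tau$ be $\tilde\kappa_\tau$ divided by the larger of $1$ and its average over $a$. Then
$$
0\le\kappa_\tau(a)\le\min\{2,R_{\tau a}/R_\tau\},\qquad 1-11\delta-2q-2\bar\chi_\tau\le\frac1{2p}\sum_a\kappa_\tau(a)\le1.\tag{9}
$$

Consider the following auxiliary experiment, which may fail.

1. Draw $S\sim P_0$, and fail unless $\mathcal E$ holds. Start from the empty sequence $\tau$.
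2. Fail if $\tau$ is not good. Otherwise, succeed if $\tau$ has length $s$.
3. Append $a$ to $\tau$ with probability $\kappa_\tau(a)/(2p)$, and fail with the remaining probability. Return to step 2.

At each length, the subprobability law of $(S,\tau)$ has two domination properties:

- **(A)** Its $S$-marginal is at most $P_0$.
- **(B)** It is at most the law in which $\tau$ is uniform and $S\sim P_\tau$.

Property (A) holds by construction. Property (B) holds because, by (9), the product of the weights $\kappa$ telescopes to at most $R_\tau$.

We now bound each cause of failure. Heavy columns are never appended, so there are four causes.

- The event $\mathcal E$ fails with probability at most $\delta$.
- By (B) and Lemma 2, the inequality $Q_\tau\le R_\tau/\delta$ fails at some length with probability at most $s\delta$.
- By (9), (A), (B), (4) and Lemma 1, step 3 fails with total probability at most $s\{13\delta+4\lambda I/(pD)\}$.
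- Appending $(j,\varepsilon)$ raises $\operatorname{tr}J_\tau$ by at most $\operatorname{tr}J_j+2\chi_{\tau,j}$. Since $\kappa_\tau\le2$, (A), (B), (4) and Lemma 1 show that the sum of these nonnegative amounts has expectation at most $4s(\lambda I/p+\delta)$. By Markov's inequality, the trace ever exceeds $D/4$ with probability at most $16s(\lambda I/p+\delta)/D$.

The total failure probability is therefore at most
$$
\eta_0=Cs\delta+\frac{20s\lambda I}{pD}\le C\left(\frac1N+\frac{I\rho^2\log N}{sp}\right).
$$
By (B), the joint law of $(S,\tau)$ in the linear experiment is the successful part of the auxiliary experiment plus a measure of mass at most $\eta_0$.

*Conclusion 1.* By (A) and (B), both transcript laws dominate the $S$-marginal of the successful part. Their distance is at most $\eta_0$.

*Conclusion 2.* Given $S$, each appended column belongs to the output set with probability at most $2s/p$. The required probability is at most $\eta_0+2s^2/p$.

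*Conclusion 3.* On success, $\nu_\tau\in\mathcal V$. Under the uniform law, $\mathbb E\,e^{x|\hat z^\top z|}\le2e^{x^2K/2}$ for all $x>0$. The variational principle and (7) give
$$
\mathbb E_{\nu_\tau}|\hat z^\top z|\le\sqrt{2K(2D+\log2)}.
$$
The posterior is at most $e^{2\delta}\nu_\tau$, and $D\le K/(2000\log N)$. Hence $\mathbb E|\hat z^\top z|/K\le\eta_0+(\log N)^{-1/2}$.

Together with (2) and the reductions of Section S1.1, this proves Theorem 1. $\square$

### S2. Proofs of Theorem 2 and Corollary 1

The mean of $w$ at source $k$ is $z_km$, where now $m_j=\mathbb E[x_j\tanh(x^\top\theta)]$. With $X=\sum_{i\ne j}x_i\theta_i$,
$$
m_j=\tfrac12\,\mathbb E[\tanh(X+\theta_j)-\tanh(X-\theta_j)].
$$
Thus $m_j=0$ off the support. Since $\Pr(|X|\le2)\ge3/4$ and $|\theta_j|\le1$, we have $|m_j|\ge\mu_0$ on the support.

The density of $w$ is at most $2$. Hence each centered variable $v^\top w$ is sub-Gaussian with variance proxy $C\|v\|^2$. The deviation bounds below follow from the Hoeffding and Bernstein inequalities with a union bound. For large enough constants they hold together with probability at least $1-e^{-L}$. On the same event, by the hypergeometric Chernoff bound, $\mathcal I$ contains at least $r$ relevant covariates and $\mathcal I'$ contains at least one. Note that $\rho\ge CL$ gives $r\le s\le K$, and that $n\ge\rho$ because $s\mu^2\le1$.

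*Step I.* There are at most $(4p)^r$ pairs $(u,v)$. Uniformly over them, $u^\top\bar Wv$ differs from $(u^\top z_{[r]})(v^\top m)$ by at most
$$
Cr\sqrt{rL/n}\le r^2\mu_0/4.
$$
The largest of these means is at least $r^2\mu_0$ if $\theta\ne0$, and it is zero under the null model. The test is therefore correct. When $\theta\neq0$, the maximizer satisfies
$$
|\hat v^\top m|\ge r\mu_0/2.\tag{10}
$$

*Step I′.* Uniformly over $j\in\mathcal I'$,
$$
|T_j-r'm_j^2|\le C|m_j|\sqrt{r'L/n}+C\sqrt{r'L}/n\le\tfrac14r'\max\{m_j^2,\mu_0^2\}.
$$
The test is again correct, and $\hat\jmath$ is relevant when $\theta\ne0$. The bounds
$$
|u^\top z_{[r']}|\ge r'|m_{\hat\jmath}|/2,\qquad \|u\|^2\le Cr'(m_{\hat\jmath}^2+1/n)
$$
hold simultaneously for all relevant columns in $\mathcal I'$, and so they hold for $\hat\jmath$. It follows that
$$
(u^\top z_{[r']})^2/\|u\|^2\ge cr'\lambda\ge cC_3L/\lambda .
$$
In the third period, the average for column $j$ has mean $(u^\top z_{[r']})m_j$. Its error is at most $C\|u\|\sqrt{L/n}\le|u^\top z_{[r']}|\mu_0/4$. The $r$ largest averages therefore belong to relevant columns, and their signs agree with those of $m$ up to one global sign. This gives (10).

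*Step II.* Each source's average has mean $z_k\hat v^\top m$ and error at most $C\sqrt{rL/n}<r\mu_0/2$. By (10), $\hat z=\pm z$.

*Step III.* Each average contains at least $C_2L/\mu^2$ independent signs with common mean $\pm m_j$. Its error is less than $\mu_0/2$, so the support is recovered exactly.

*Storage.* Every integer sum and every index takes $O(L)$ bits.

- Step I uses $r|\mathcal I|$ sums, and Step I′ uses $2r'|\mathcal I'|+|\mathcal I|$. Both numbers are $O(L^2p/(s\lambda^2))=O(L^2sp/\rho^2)$.
- Step II uses $K$ sums.
- In Step III a period contains at least one slot, because $K\lambda\ge\rho\ge CL$. Each slot handles at most $1+Cp\{1/n+L/(K\lambda)\}=O(Lp/\rho)$ covariates.
- The labels, $\hat v$ and the selected support take $O(KL)$ bits.

Apart from the search in Step I, all operations take polynomial time. This proves Theorem 2. $\square$

For Corollary 1, Condition 2 holds because $K\lambda\ge\rho\ge1$. The uniform prior is supported on $\Theta(s,\mu)$ because $s\mu^2=\rho/n\le1$. A procedure that recovers the subgroups with probability $2/3$ has $\mathbb E|\hat z^\top z|/K\ge2/3$. Since $N$ is large, conclusion 3 of Theorem 1 gives the lower bound. Conclusion 2 gives it for the support. The upper bound follows from Theorem 2 and $K\le p/s\le sp/\rho^2$. $\square$

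### S3. Proof of Theorem 3

Fix the seed and the responses. For a block $h$, let $\omega_{-h}$ denote the parameters of the other blocks. Given $\omega_{-h}$, their data are independent across batches and independent of block $h$. The procedure thus acts on block $h$ through Markov kernels, as allowed in Section S1.1. That proof applies, with some value $I_h(\omega_{-h})$ of $I$.

Now fix the parameters of all blocks. The current data of the zero blocks are jointly uniform and independent of the past. Applying the argument for (2) to these data together gives
$$
\sum_{h:\ \text{block }h\text{ is zero}}I_h(\omega_{-h})\le M .
$$
Block $h$ is zero with probability $1/2$, independently of $\omega_{-h}$. Taking expectations yields $H^{-1}\sum_h\mathbb E\,I_h\le2M/H$. The bounds of Section S1 are affine in $I$, so averaging them over $h$ and $\omega_{-h}$ proves the theorem. $\square$
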